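\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=0.9in,bottom=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\med}{\operatorname{med}}

\title{The price of buffer downscaling \\ on every finite metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how the cost of shrinking a reordering buffer depends on the underlying metric. For every finite metric $X$ with at least two points and every $\rho\ge1$, the worst ratio between the optimal offline costs with buffers $h$ and $k$, over all inputs and all sizes $h\le k\le\rho h$, is $\Theta(1+(\rho-1)\log(g+\lambda))$. Here $g$ is the largest ratio between the weight of a minimum spanning tree of a subset of $X$ and its weighted median edge, and $\lambda$ is the largest number of distance scales seen from one point. In particular, the price of halving the buffer is $\Omega(\log\log n)$ and $O(\log n)$ on every $n$-point metric, whatever its aspect ratio. It is $\Theta(\log n)$ on every connected unweighted graph and $\Theta(\log\log n)$ on the finite approximations of the Cantor set.
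\end{abstract}

\section{Introduction}

An input to the reordering buffer problem consists of the initial position of a server and a sequence of requests, each located at a site of a metric space $(X,d)$. Requests are read one by one into a buffer of capacity $k$. The server removes a request from the buffer by visiting its site, and no request can be read while the buffer is full. The cost is the length of the server's route. We write $\OPT(k)$ for the optimal offline cost. Allowing the server to move before the buffer is full does not change this value.

The problem was introduced by R\"acke et al.~\cite{RSW}. Online algorithms have been studied for uniform metrics and stars~\cite{EW,ACER}, lines~\cite{GS}, trees~\cite{ER} and general metrics~\cite{ERW,KR}. Several of these analyses involve optimal solutions with two different buffer sizes.

\subsection{Price of downscaling}

For $\rho\ge1$, let the \emph{price of downscaling} $\pi_\rho(X)$ be the least number such that $\OPT(h)\le\pi_\rho(X)\cdot\OPT(k)$ for all inputs on $X$ and all positive integers $h\le k\le\rho h$.

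On uniform metrics, Englert and Westermann~\cite{EW} showed that $\OPT(k/4)=O(\log k)\cdot\OPT(k)$, and Aboud~\cite{Aboud} showed that this is tight. On the line of $n$ equidistant sites, Barman et al.~\cite[Theorem~13]{BCU} gave a gap of $\Omega(\log n)$ between buffers $k/4$ and $k$, for $n=2^k$. Bienkowski et al.~\cite{BBJ} obtained a gap of $\Omega(\min\{k,\log n\})$ between buffers $(1-\delta)k$ and $k$, for all $n$, $k$ and every constant $\delta\in(0,1)$.

For other spaces, upper bounds come from online algorithms whose guarantees survive a moderate enlargement of the optimum's buffer. One is \textsc{Pay}~\cite{ER}, with ratio $O(\log D+\log k)$ on trees of hop-diameter $D$. Another is due to Kohler and R\"acke~\cite{KR}, with ratio $O(\log\Delta+\min\{\log n,\log k\})$ on $n$-point metrics of aspect ratio $\Delta$.

Thus the uniform metric and the equidistant line, which have little in common, both have a logarithmic price. Is this true of every metric? If not, what determines the price, and are there arbitrarily large metrics on which it stays bounded?

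\subsection{Price of downscaling for a given metric (our result)}

We answer these questions using two parameters. Throughout, $X$ has $n\ge2$ sites, $\log$ is binary, and all hidden constants are absolute.

For $S\subseteq X$, let $\mst(S)$ be the weight of a minimum spanning tree of $S$, without Steiner points. For $|S|\ge2$, let $\med(S)$ be the least $\theta$ such that the edges of length at most $\theta$ carry at least half of this weight. The edges of length at least $\med(S)$ then carry at least half of it too. All minimum spanning trees have the same edge lengths, so the choice of the tree does not matter. The \emph{granularity} and the \emph{scale count} of $X$ are
\[
 g=\max_{S\subseteq X,\ |S|\ge2}\frac{\mst(S)}{\med(S)}
 \qquad\text{and}\qquad
 \lambda=\max_{o\in X}\,\bigl|\{\lfloor\log d(o,v)\rfloor : v\in X\setminus\{o\}\}\bigr| .
\]
Note that $1\le g\le2(n-1)$ and $1\le\lambda\le n-1$. We put $\Gamma=\log(g+\lambda)\ge1$.

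\begin{theorem}\label{thm:main}
For every finite metric $X$ with at least two sites and every $\rho\ge1$,
\[
 \pi_\rho(X)=\Theta\bigl(1+(\rho-1)\cdot\log(g+\lambda)\bigr).
\]
\end{theorem}

The upper bound holds for all buffer sizes, and the lower bound is attained with $h=O(n\log n)$. We do not determine the worst ratio for each fixed pair of buffer sizes, which can be lower when the buffers are small.

The theorem identifies two reasons for a high price: a tour made of many short steps, and a site that sees many scales. The first accounts for both the uniform metric and the equidistant line. The second alone makes the price logarithmic on the set $\{1,3,9,\dots,3^{n-1}\}$. No large metric avoids both, but the Cantor set comes as close as possible. Let $C_D=\{\sum_{i<D}\varepsilon_i3^i:\varepsilon_i\in\{0,1\}\}$, with digits indexed from $0$, be its approximation with $2^D$ points.

\begin{corollary}\label{cor:main}
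Let $X$ have $n\ge4$ sites.
\begin{enumerate}
\item The price $\pi_2(X)$ is $\Omega(\log\log n)$ and $O(\log n)$.
\item If $X$ is the metric of a connected unweighted graph, then $\pi_2(X)=\Theta(\log n)$.
\item If $X=C_D\cup\{3^i: D\le i<D+m\}$, where $D\ge2$ and $0\le m\le2^D$, then $\pi_2(X)=\Theta(\log(D+m))$. Hence $\pi_2(C_D)=\Theta(\log\log n)$, and every order of growth between the two extremes occurs on subsets of the real line.
\end{enumerate}
\end{corollary}

Consequently, an analysis that covers all buffer sizes and passes from $\OPT(k/2)$ to $\OPT(k)$ must lose a factor of $\Omega(\log\log n)$ in this step, on any $n$-point metric.

Our proofs use several known ideas. Harmonic request profiles underlie the logarithmic bounds for uniform metrics~\cite{EW,Aboud,ACER}, and anchors are used in~\cite{BCU,BBJ}. Charging a site for the tree edge to its parent is Bird's rule~\cite{Bird}. In the upper bound, waiting requests pay for their service as in~\cite{ER}, and measures of balls are telescoped over scales as in~\cite{FRT}. The final rounding by size classes is standard for capacitated covering, see, e.g.,~\cite{CGK}.

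\section{Main construction}

This section proves the following lower bound.

\begin{lemma}\label{lem:lower}
There are absolute constants $c_1,c_2>0$ such that for all $X$ and $\rho\ge1$,
\[
 \pi_\rho(X)\ge c_1(\rho-1)\log\max\{g,\lambda\}-c_2\rho .
\]
Inputs with $h=O(n\log n)$ suffice for this bound.
\end{lemma}

We build one input for $g$ and one for $\lambda$, from the same components. Fix an integer $2\le N\le n$, and let
\[
 Z=\ln N,\qquad f(x)=\min\{1/x,N\}-1\quad\text{for }x\in[0,1],
\]
where $f(0)=N-1$. The function $f$ is nonincreasing and $N^2$-Lipschitz. Moreover, $f(1)=0$, $\int_0^1f=Z$ and $\int_0^1f^2\le2N$.

An input consists of \emph{streams} at distinct sites. Stream $i$ has a site $v_i$, a weight $\mu_i>0$, a period $P_i$ that is an integer power of two, and a phase $\varphi_i\in[0,P_i]$. The weights sum to $1$. Let $T=NP_{\max}$. Starting at time $\varphi_i$, the stream runs for $T/P_i$ consecutive \emph{cycles} of length $P_i$, so all streams end by time $T+P_{\max}$.

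A stream emits mass continuously. When a fraction $x$ of a cycle remains, it has emitted mass $f(x)$ in this cycle. Let $x_i(t)\in[0,1)$ be the fractional part of $(\varphi_i-t)/P_i$. Then the mass emitted in the current cycle by time $t$ is at most $f(x_i(t))$.

To obtain requests and buffer sizes, let
\[
 M=\lceil\rho n\rceil,\qquad h=\lceil M(Z+5)/\rho\rceil,\qquad k=\lfloor\rho h\rfloor .
\]
Then $h\le k\le\rho h$ and $h=O(n\log n)$. Stream $i$ releases a request at $v_i$ whenever its total emission, multiplied by $M\mu_i$, reaches a new positive integer. Requests are ordered by release time, with ties broken arbitrarily. In any time interval, the number of requests of stream $i$ differs by at most $1$ from $M\mu_i$ times its emission.

Suppose that a solution always keeps the \emph{weighted load} at most $Z+3$. By this we mean the sum over $i$ of $\mu_i$ times the emission of stream $i$ since it was last served. Then the number of stream requests that it holds is at most
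\begin{equation}\label{eq:fit}
 M(Z+3)+n\le M(Z+4)<k .
\end{equation}

\subsection{Lower bound on the number of visits with a smaller buffer}

Split $[0,T+P_{\max})$ into half-open \emph{slots} of length $P_{\min}/\lceil\rho N^2\rceil$. A stream emits mass at most $1/\rho$ in one slot.

Fix a solution with buffer $h$. Stamp each service with the release time of the last request read before it. The solution \emph{visits} a site in a slot if some service at this site has its stamp in the slot. Different slots correspond to disjoint parts of the route. Let $F_i$ be the number of slots in which $v_i$ is visited, and let
\[
 \bar F=\frac1T\sum_i\mu_iP_iF_i
\]
be the weighted average number of visits per cycle.

\begin{lemma}\label{lem:visits}
Every solution with buffer $h$ satisfies $\bar F\ge(\rho-1)Z/2-7\rho$. This remains true if further requests are inserted into the input.
\end{lemma}

\begin{proof}
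Consider the latest slot that starts by time $t$ and in which $v_i$ is visited. Let $\beta_i(t)$ be the emission of stream $i$ from the start of this slot until $t$, or from time $0$ if there is no such slot.

Suppose that $t$ is not a release time. At most $h-1$ requests released before $t$ are left after all services with stamps before $t$. They include all requests that stream $i$ released between the end of the above slot and $t$, and there are at least $M\mu_i(\beta_i(t)-1/\rho)-1$ of those. Summing over $i$, we get
\begin{equation}\label{eq:backlog}
 \sum_i\mu_i\beta_i(t)\le\frac{h-1+n}{M}+\frac1\rho\le\frac{Z+7}{\rho}.
\end{equation}

Now consider a cycle of stream $i$ whose interior contains the starts of $F$ slots in which $v_i$ is visited. They split the range $x\in[1/N,1]$ into at most $F+1$ intervals. Inside such an interval $[x',x'']$ we have $\beta_i\ge1/x-1/x''$. With $\xi=\ln(x''/x')$,
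\[
 \int_{x'}^{x''}\Bigl(\frac1x-\frac1{x''}\Bigr)dx=\xi-1+e^{-\xi}\ge\frac{\xi^2}{2+\xi},
\]
because $e^{-\xi}\ge(2-\xi)/(2+\xi)$ for $\xi\ge0$. The values $\xi$ sum to $Z$. By the Cauchy--Schwarz inequality, the average of $\beta_i$ over the cycle is thus at least $Z^2/(Z+2F+2)$.

The last expression is convex and decreasing in $F$. Give each cycle of stream $i$ the weight $\mu_iP_i/T$, so that the weights of all cycles sum to $1$. Jensen's inequality and~\eqref{eq:backlog} yield
\[
 \frac{Z^2}{Z+2\bar F+2}\le\frac1T\int_0^{T+P_{\max}}\sum_i\mu_i\beta_i(t)\,dt
 \le\Bigl(1+\frac1N\Bigr)\frac{Z+7}{\rho}\le\frac{Z+11}{\rho}.
\]
Hence $Z+2\bar F+2\ge\rho(Z-11)$, which gives the claim.
\end{proof}

\subsection{Cost separation for large granularity}

Here all streams have the same period, and their phases are staggered along a tour.

\begin{lemma}\label{lem:gran}
If $g\ge8$ and $N=\lfloor\sqrt{g/2}\rfloor$, then $\pi_\rho(X)\ge\frac14\bigl((\rho-1)Z/2-11\rho\bigr)$.
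\end{lemma}

\begin{proof}
Let $S$ attain $g$, and let $\theta=\med(S)$. Root a minimum spanning tree of $S$. For a non-root site $v$, let $\ell_v$ be the length of the edge to its parent. Call $v$ \emph{short} if $\ell_v\le\theta$, and let $L\ge\mst(S)/2$ be the sum of $\ell_v$ over the short sites. Then $\theta\le2L/g\le L/N^2$.

Number the short sites $v_1,v_2,\dots$ along a closed tour of length at most $2\mst(S)\le4L$. Place a stream at each of them, with
\[
 \mu_i=\ell_{v_i}/L\le1/N^2,\qquad P_i=1,\qquad\varphi_i=\mu_1+\dots+\mu_i .
\]
The server starts at $v_1$.

With buffer $k$, we serve $v_i$ at the end of each of its cycles. The route follows the tour $T$ times and costs at most $4LT$. At any time $t$, the intervals $(x_i(t)-\mu_i,x_i(t)]$ are disjoint modulo $1$, and all but one of them lie in $(0,1)$. Since $f$ is nonincreasing, the weighted load is at most
\[
 \sum_i\mu_if(x_i(t))\le\int_0^1f+N\max_i\mu_i\le Z+1 .
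\]
By~\eqref{eq:fit} this solution is feasible, so $\OPT(k)\le4LT$.

For buffer $h$, we use that every nonempty set $A$ of short sites satisfies
\begin{equation}\label{eq:bird}
 \mst(A)\ge\sum_{v\in A}\ell_v-\theta .
\end{equation}
To see this, delete the parent edges of the sites of $A$ from the tree. Every component other than that of the root contains a site of $A$. Add a minimum spanning tree of $A$, and restore one deleted edge incident to the component of the root. The result is connected, so it weighs at least $\mst(S)$. This proves~\eqref{eq:bird}.

The part of the route in a slot has length at least $\mst(A)$, where $A$ is the set of sites visited in it. There are $(T+1)\lceil\rho N^2\rceil\le4\rho N^2T$ slots. Therefore an optimal solution with buffer $h$ satisfies
\[
 \OPT(h)\ge\sum_i\ell_{v_i}F_i-4\rho N^2T\theta\ge LT(\bar F-4\rho),
\]
and Lemma~\ref{lem:visits} completes the proof.
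\end{proof}

\subsection{Cost separation for many scales}

Now the periods differ widely, so the peaks of different streams may coincide. Random phases make this rare enough for the larger buffer to afford extra trips.

\begin{lemma}\label{lem:scales}
If $\lambda\ge8$ and $N=\lfloor\sqrt{\lambda/2}\rfloor$, then $\pi_\rho(X)\ge\frac1{16}\bigl((\rho-1)Z/2-7\rho\bigr)$.
\end{lemma}

\begin{proof}
Choose sites $o,v_1,\dots,v_\lambda$ and distinct powers of two $P_i$ with $P_i\le d(o,v_i)<2P_i$. Place a stream with period $P_i$ and weight $1/\lambda$ at each $v_i$. Draw the phases $\varphi_i\in[0,P_i]$ independently and uniformly. At the start of each slot, also release an \emph{anchor} of $k$ requests at $o$. The server starts at $o$.

The \emph{checkpoints} of a cycle are the moments at which its emission first reaches $1,2,\dots,N-1$. The cycle emits nothing after its last checkpoint. A checkpoint of stream $i$ at time $t$ is \emph{crowded} if
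\[
 \sum_{i'\ne i}f(x_{i'}(t))>\lambda(Z+1).
\]
With buffer $k$, we wait at $o$ and serve anchor requests as they arrive. We make a round trip to $v_i$ at each crowded checkpoint of stream $i$ and at the last checkpoint of each of its cycles.

Given $\varphi_i$, the sum above has independent terms, mean at most $\lambda Z$ and variance at most $2N\lambda$. By Chebyshev's inequality, a checkpoint is crowded with probability at most $2N/\lambda\le1/N$. A cycle of stream $i$ thus causes at most two trips in expectation, each of length less than $4P_i$. We fix phases for which the total cost is at most $8\lambda T$.

To check feasibility, let $A_i$ count the checkpoints of stream $i$ since the last trip to $v_i$ (or since time $0$), not including one that triggers a trip. Then $A_i\le f(x_i(t))$ at any time $t$, and the unserved emission of the stream is at most $A_i+1$. The sum $\sum_iA_i$ increases only at checkpoints that are not crowded. At such a moment,
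\[
 \sum_iA_i\le\lambda(Z+1)+N\le\lambda(Z+2).
\]
So the weighted load never exceeds $Z+3$. By~\eqref{eq:fit}, one buffer position always remains free for the anchor requests. Hence $\OPT(k)\le8\lambda T$.

A solution with buffer $h\le k$ visits $o$ in every slot, because of the anchor. If it also visits $v_i$ for all $i$ in a nonempty set $I$, then it travels at least $\max_{i\in I}P_i\ge\frac12\sum_{i\in I}P_i$ in this slot. Therefore $\OPT(h)\ge\frac12\sum_iP_iF_i=\lambda T\bar F/2$, and Lemma~\ref{lem:visits} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
If $\max\{g,\lambda\}<8$, the claim is trivial for $c_2\ge3c_1$. Otherwise, apply Lemma~\ref{lem:gran} or Lemma~\ref{lem:scales} to the larger parameter, and note that $Z=\Omega(\log\max\{g,\lambda\})$.
\end{proof}

\section{Simulating a larger buffer}

We now show that the two constructions capture the whole price.

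\begin{lemma}\label{lem:upper}
For every input on $X$ and all positive integers $h\le k$,
\[
 \OPT(h)\le O\Bigl(1+\frac{k-h}{h}\cdot\Gamma\Bigr)\cdot\OPT(k).
\]
\end{lemma}

Fix an optimal solution with buffer $k$, and let $L$ be its cost. We describe it by \emph{stops} $0,\dots,T$ at sites $p_0,\dots,p_T$, where $p_0$ is the initial position and consecutive sites may coincide. At stop $t\ge1$, the server moves to $p_t$, at most one request is read, and all buffered requests at $p_t$ are served. \emph{Step} $u$ is the move from $p_{u-1}$ to $p_u$. Its length is $\ell_u$, so $\sum_u\ell_u=L$.

Let $b_r$ be the stop at which request $r$ is served. The request is \emph{pending} at $t$ if it has been read by stop $t$ and $t<b_r$. The number $w(t)$ of requests pending at $t$ is at most $k$. These terms always refer to the fixed solution.

Our solution follows the same stops and adds round trips that serve some requests early. It fits in buffer $h$ provided that at most $h-1$ requests remain in its buffer after each stop and the trips made there.

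For $s\le t$, let $c(s,t)$ be the length of a shortest closed tour through $S=\{p_s,\dots,p_t\}$. This quantity is monotone under inclusion of intervals, and it satisfies
\[
 c(s,t)\le c(s,t')+c(t',t)\quad\text{for }s\le t'\le t,\qquad
 c(s,t)\le2\mst(S)\le2\sum_{s<u\le t}\ell_u .
\]
If $r$ is pending at $t$, then its site is not $p_t$, and so $c(t,b_r)>0$.

\subsection{Windows and groups}

For every integer $j$, partition the stops greedily, from left to right, into maximal intervals $[s,e]$ with $c(s,e)\le2^j$. We call them \emph{$j$-windows}.

Pending requests are kept in \emph{groups}. Suppose that $r$ is pending at $t$ and belongs to no group. Choose $j$ so that
\begin{equation}\label{eq:class}
 4\cdot2^j\le c(t,b_r)<8\cdot2^j .
\end{equation}
Then $r$ joins the group $(j,[s,e])$, where $[s,e]$ is the $j$-window containing $t$, and it stays there until the end of stop $e$. If it is still pending at stop $e+1$, it joins another group by the same rule.

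We consider only groups that are joined by at least one request. A group $G=(j,[s,e])$ has \emph{class} $j$ and \emph{price} $2^j$. Let $e^+$ be the first stop after $e$ with $c(e,e^+)>2^j$; the next lemma shows that it exists. The \emph{extended window} of $G$ is $[s,e^+)$.

\begin{lemma}\label{lem:groups}
The groups have the following properties.
\begin{enumerate}
\item If $r$ joins $(j,[s,e])$ at stop $a$, then $e^+\le b_r$ and $c(s,b_r)<9\cdot2^j$. Moreover, $2\cdot2^j\le c(t,b_r)<8\cdot2^j$ for all $t\in[a,e^+)$.
\item Each stop lies in the extended windows of at most two groups of each class.
\item Each stop lies in the windows of at most $\Lambda=\lambda(\log g+5)$ groups in total.
\end{enumerate}
\end{lemma}

\begin{proof}
From~\eqref{eq:class} and $c(s,e)\le2^j$ we get $b_r>e$ and
\begin{equation}\label{eq:window}
 3\cdot2^j\le c(t,b_r)<9\cdot2^j\qquad\text{for all }t\in[s,e].
\end{equation}
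Thus $e^+$ exists and $e^+\le b_r$. The rest of the first property follows from~\eqref{eq:class} and $c(s,e^+-1)\le2\cdot2^j$.

Let $[e+1,e']$ be the next $j$-window. Either $e'=T$, or $c(e+1,e'+1)>2^j$. In both cases $e^+\le e'+1$. An extended window is therefore contained in the union of its window and the next one, which gives the second property.

For the third, let $t\in[s,e]$ and let $r$ be any request that joins the group. Put $S=\{p_t,\dots,p_{b_r}\}$, and let $R>0$ be the largest distance from $p_t$ to a site of $S$. As $\med(S)\le2R$,
\[
 2R\le c(t,b_r)\le2\mst(S)\le4gR .
\]
For a fixed $t$, the integer $i=\lfloor\log R\rfloor$ takes at most $\lambda$ values. By~\eqref{eq:window}, $1/9<2^j/2^{i+1}<4g/3$, which leaves at most $\log g+5$ values of $j$ for each $i$.
\end{proof}

We will charge each group to steps that come after its window, while all its members are still pending. For a step $u$ and an integer $i$, define the \emph{ball}
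\[
 B_u(i)=\{t: c(\min\{t,u-1\},\max\{t,u\})\le2^i\}.
\]
It is a possibly empty set of stops, and it grows with $i$.

\begin{lemma}\label{lem:witness}
Every group $G=(j,[s,e])$ has a set $U_G$ of steps in $(e,e^+]$, of total length at least $2^j/8$, such that every $u\in U_G$ satisfies
\[
 \ell_u/4<2^j<4g\ell_u,\qquad B_u(j-2)\subseteq(e,e^+),\qquad[s,e^+)\subseteq B_u(j+4).
\]
Each step belongs to $U_G$ for at most two groups of each class. The total price $Q_0$ of all groups is $O(\Gamma L)$.
\end{lemma}

\begin{proof}
Within $[e,e^+]$, let $\alpha$ be the last stop with $c(e,\alpha)\le2^{j-2}$, and let $\beta$ be the first stop with $c(\beta,e^+)\le2^{j-2}$. Since $c(e,e^+)>2^j$, we have $\alpha<\beta$ and $c(\alpha,\beta)>2^{j-1}$. Hence the set $S=\{p_\alpha,\dots,p_\beta\}$ has $\mst(S)>2^{j-2}$.

Let $U_G$ consist of the steps in $(\alpha,\beta]$ of length at least $\med(S)$. The steps in $(\alpha,\beta]$ contain a spanning tree of $S$. The sorted edge lengths of any spanning tree dominate those of a minimum one. So the steps of $U_G$ have total length at least $\mst(S)/2>2^j/8$.

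Let $u\in U_G$. Then $\ell_u\ge\mst(S)/g>2^{j-2}/g$. Also $2\ell_u\le c(e,e^+)\le c(e,b_r)<8\cdot2^j$ for any member $r$. By the choice of $\alpha$ and $\beta$, both $c(e,u)$ and $c(u-1,e^+)$ exceed $2^{j-2}$, which gives the first inclusion. The second follows from $c(s,e^+)\le c(s,b_r)<9\cdot2^j$.

If $u\in U_G$, then stop $u-1$ lies in the extended window of $G$. By Lemma~\ref{lem:groups}, this happens for at most two groups of each class. The bounds on $\ell_u$ allow at most $\log g+5$ classes for a given $u$. Thus $Q_0\le8\sum_G\sum_{u\in U_G}\ell_u\le16(\log g+5)L$.
\end{proof}

\subsection{Upper bound on the price of batches}

The following process, with a real parameter $0<q\le k$, selects candidates for early service. Each group has an account, initially empty. A request becomes \emph{unmarked} whenever it joins a group.

We go through the stops in order. At each stop we update the groups, and then run a clock for as long as at least $q$ pending requests are unmarked. While the clock runs, every unmarked request pays into the account of its group at rate $1/k$. When the account of a group $(j,[s,e])$ reaches $2^j$, we empty it and \emph{mark} all unmarked members of the group. The newly marked requests form a \emph{batch} of price $2^j$. Each batch is nonempty, so the process terminates.

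A batch created at stop $t$ \emph{covers} the stops $t,\dots,e$. We record two facts.
\begin{itemize}
\item[(B1)] The batches covering a stop $t$ are disjoint sets of requests pending at $t$. Their total size exceeds $w(t)-q$.
\item[(B2)] A batch can be served by one round trip at the stop where it is created, at a cost of at most $8$ times its price.
\end{itemize}
For (B1), note that these batches partition the requests that are marked at the end of stop $t$. For (B2), take the member $r$ of the batch with the largest $b_r$. A tour through $p_t,\dots,p_{b_r}$ visits all members, and its length is bounded by Lemma~\ref{lem:groups}.

\begin{lemma}\label{lem:batches}
The total price $Q$ of all batches is $O((k/q)\cdot\Gamma L)$.
\end{lemma}

\begin{proof}
Let $y(I)$ be the clock time spent at a set $I$ of stops, and let $Y$ be the total clock time. Put $\eta=q/(10k)$. Payments are made at a total rate of at least $10\eta$, and at most $Q_0$ is left in the accounts. Hence
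\begin{equation}\label{eq:payments}
 10\eta Y\le Q+Q_0 .
\end{equation}

Fix a group $G=(j,[s,e])$ and number its batches in order of creation. Let $n_i$ be the size of batch $i$. Let $\tau_i$ be the clock time between batches $i-1$ and $i$, where $\tau_1$ is measured from the beginning of stop $s$. Between batches, the number of unmarked members does not decrease. Furthermore, all members are pending at $e$. Therefore
\[
 n_i\tau_i\ge k\cdot2^j\qquad\text{and}\qquad\sum_in_i\le k .
\]
Let $R_i'$ be the clock time from the creation of batch $i$ to the end of stop $e^+-1$. Put $z=2^j/\eta^2$ and $R_i=z+R_i'$, so that $R_{i-1}=R_i+\tau_i$ for $i\ge2$. We distinguish three types of batches.

\begin{enumerate}
\item \emph{Batches with $\tau_i\ge\Lambda2^j/\eta$.} The price of such a batch is at most $\eta\tau_i/\Lambda$. Within a group, $\sum_i\tau_i\le y([s,e])$. By the third part of Lemma~\ref{lem:groups}, these batches have total price at most $\eta Y$ over all groups.

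\item \emph{Batches with $\tau_i\le\eta R_i$.} Here
\[
 2^j\le\frac{\eta n_iR_i}{k}=\frac{2^j}{\eta}\cdot\frac{n_i}{k}+\frac\eta k\cdot n_iR_i' .
\]
Over all groups, the first terms sum to at most $Q_0/\eta$. To bound the second terms, fix a stop $t$ and a request $r$. Suppose that $r$ belongs to a batch created by stop $t$ in a group with $t<e^+$. By Lemma~\ref{lem:groups}, $r$ is pending at $t$, there are at most two choices for the class of this group, and at most two groups for each class. A request is marked at most once in each group. Hence the sum of $n_iR_i'$ over all batches is at most $\sum_t4w(t)\,y(\{t\})\le4kY$. These batches thus have total price at most $Q_0/\eta+4\eta Y$.

\item \emph{The remaining batches.} They satisfy $\eta R_i<\tau_i<\Lambda2^j/\eta$. So $R_i<\Lambda z$, and $R_{i'}>(1+\eta)R_i$ for all $i'<i$. For a step $u$ of positive length and an integer $m$, define
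\[
 z_u=\frac{\ell_u}{4\eta^2},\qquad V_u(m)=\min\{y(B_u(m)),\,16g\Lambda z_u\},\qquad\psi_u(m)=\ln(z_u+V_u(m)).
\]
Let $u\in U_G$. By Lemma~\ref{lem:witness}, $z_u<z<16gz_u$. The two inclusions in that lemma, together with $R_i<\Lambda z$, give $V_u(j-2)\le R_i'\le V_u(j+4)$ for every batch of this type. The ratio of any two of their values $R_i$ is therefore at most
\[
 \frac{z+V_u(j+4)}{z+V_u(j-2)}\le\frac{z_u+V_u(j+4)}{z_u+V_u(j-2)} .
\]
As $\ln(1+\eta)\ge\eta/2$, group $G$ has at most $1+(2/\eta)(\psi_u(j+4)-\psi_u(j-2))$ such batches. This holds for every $u\in U_G$, and $2^j\le8\sum_{u\in U_G}\ell_u$. So their price is at most
\[
 2^j+\frac{16}{\eta}\sum_{u\in U_G}\ell_u\bigl(\psi_u(j+4)-\psi_u(j-2)\bigr).
\]
We sum this over all groups. Each step appears at most twice for each $j$. The function $\psi_u$ is nondecreasing, and its values lie in an interval of length $\ln(1+16g\Lambda)$. Hence the sum over $j$ telescopes, and the total price is at most
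\[
 Q_0+\frac{16}{\eta}\cdot2\cdot6\cdot\ln(1+16g\Lambda)\cdot L .
\]
\end{enumerate}

Both $Q_0$ and $\ln(1+16g\Lambda)\cdot L$ are $O(\Gamma L)$. Adding up the three types and using~\eqref{eq:payments}, we obtain
\[
 Q\le5\eta Y+O(\Gamma L/\eta)\le Q/2+O(\Gamma L/\eta).\qedhere
\]
\end{proof}

It remains to choose the batches to serve. When $h$ is close to $k$, a small fraction of them is enough.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We may assume that $h<k$. Let $\kappa=k-h+1\le2(k-h)$, and consider two cases.

\begin{enumerate}
\item Suppose that $12\kappa>k$. Run the process with $q=h$ and serve all batches. By (B1), at most $h-1$ requests remain after each stop. By (B2) and Lemma~\ref{lem:batches}, the cost is $L+O((k/h)\Gamma L)$. This suffices, as $k<24(k-h)$.

\item Suppose that $12\kappa\le k$, and run the process with $q=k/4$. Call a stop $t$ \emph{critical} if $w(t)\ge h$. It is enough that, by the end of each critical stop, we have served $\kappa$ of the requests pending at it. Since $h\ge3k/4$, by (B1) the batches covering a critical stop have total size at least $k/2$. Call a batch \emph{heavy} if its size is at least $\kappa$, and \emph{light} otherwise.

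With a heavy batch created at stop $t$ in a group $(j,[s,e])$, associate the interval $[t,e^+)$. All its members are pending throughout this interval. Serve an inclusion-minimal family of heavy batches whose intervals have the same union as those of all heavy batches. This handles every stop covered by a heavy batch. By minimality, each stop lies in at most two chosen intervals. The steps leaving the stops of $[t,e^+)$ have total length at least $c(e,e^+)/2>2^{j-1}$. The chosen heavy batches therefore have total price at most $4L$.

Next, let $\phi=12\kappa/k\le1$. For each $i\ge0$ with $2^i<\kappa$, consider the light batches with size in $[2^i,2^{i+1})$, and let $\nu_i(t)$ be the number of them that cover $t$. We want a subfamily that covers each stop $t$ at least $\lfloor\phi\nu_i(t)\rfloor$ times. Taking each batch to the extent $\phi$ is a fractional solution. Every batch covers an interval, so the constraint matrix is totally unimodular, and the polytope of solutions with coordinates in $[0,1]$ has integral vertices~\cite[Chapter~19]{Sch}. Hence there is such a subfamily with at most a $\phi$ fraction of the price. We serve these subfamilies for all $i$.

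At a critical stop $t$ covered by no heavy batch, $\sum_i2^i\nu_i(t)\ge k/4$. The served batches covering $t$ are disjoint, and their total size is at least
\[
 \sum_{i\,:\,2^i<\kappa}2^i(\phi\nu_i(t)-1)\ge\phi k/4-2\kappa=\kappa .
\]
The solution is thus feasible. By (B2) and Lemma~\ref{lem:batches}, it costs at most $L+8(4L+\phi Q)=O(1+\Gamma(k-h)/k)\cdot L$.\qedhere
\end{enumerate}
\end{proof}

\section{Price of downscaling for arbitrary metrics}

We first combine the two bounds, and then evaluate $g$ and $\lambda$ for the spaces in Corollary~\ref{cor:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:upper}, because $(k-h)/h\le\rho-1$.

For the lower bound, take two sites $a\ne b$, and let $h=1$ and $k=\lfloor\rho\rfloor$. The server starts at $a$, and the input is the pair $b,a$ repeated $k$ times. Then $\OPT(1)=2k\cdot d(a,b)$ and $\OPT(k)\le2d(a,b)$, so $\pi_\rho(X)\ge\lfloor\rho\rfloor\ge\rho/2$. Together with Lemma~\ref{lem:lower} and $\Gamma\le1+\log\max\{g,\lambda\}$, this gives
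\[
 1+(\rho-1)\Gamma=O(\pi_\rho(X)+\rho)=O(\pi_\rho(X)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, $\pi_2(X)=\Theta(\Gamma)$.

\begin{enumerate}
\item The upper bound follows from $g+\lambda\le3n$. For the lower bound, we show that $n\le(8g+1)^\lambda$. This implies $\log n=O((g+\lambda)^2)$, and so $\Gamma=\Omega(\log\log n)$.

Let $X'\subseteq X$ have diameter $\Delta>0$, and let $S\subseteq X'$ be a maximal set with pairwise distances greater than $\Delta/8$. Then $(|S|-1)\Delta/8\le\mst(S)\le g\Delta$, so $|S|\le8g+1$. The balls of radius $\Delta/8$ around $S$ cover $X'$. Hence $X'$ has a subset of diameter at most $\Delta/4$ with at least $|X'|/(8g+1)$ sites.

Iterating, we get a chain $X=X_0\supset X_1\supset\dots\supset X_r=\{o\}$ with $n\le(8g+1)^r$. For $i<r$, the set $X_i$, of diameter $\Delta_i$, contains a site whose distance from $o$ lies in $[\Delta_i/2,\Delta_i]$. Each of these distances is at most half of the previous one, so $r\le\lambda$.

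\item Here $\mst(X)=n-1$ and $\med(X)=1$, so $g\ge n-1$.

\item We have $X\subseteq C_{D+m}$. All nonzero distances lie in $[1,3^{D+m}]$, and the site $0$ sees the distances $3^0,\dots,3^{D+m-1}$. Thus $\lambda=\Theta(D+m)$, and it suffices to show that $g\le3^5$.

If the highest digit in which two sites differ is $i$, then their distance lies strictly between $3^i/2$ and $3^{i+1}/2$. Let $S\subseteq X$ have at least two sites, and let $j$ be the highest digit that is not constant on $S$. The minimum spanning tree of $S$ is the path through consecutive sites, so $3^j/2<\mst(S)<3^{j+1}/2$.

If $j<4$, we are done, as $\med(S)\ge1$. Otherwise, every edge of length at most $3^{j-4}/2$ joins two sites that agree on all digits from $j-4$ upwards. These digits split $S$ into at most $32$ parts, each of diameter less than $3^{j-4}/2$. Such edges therefore have total length less than $(32/81)\cdot3^j/2<\mst(S)/2$. It follows that $\med(S)>3^{j-4}/2$, and so $\mst(S)/\med(S)<3^5$.\qedhere
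\end{enumerate}
\end{proof}

\end{document}
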